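# Non-Unique Minimizers without Continuous Families: Linear Quadratic Control Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order conditions of Gavriel and Vinter treat a non-unique minimizer by embedding it in a continuous family of extremals of equal cost. We identify a limit to extending this approach to inequality constraints. We consider minimum energy problems for $\dot x=u$ on $[0,1]$ with a quadratic, possibly non-convex, endpoint cost. The final state is confined to an affine image of a cube, and there are finitely many linear mixed constraints, with coefficients affine in time. If the active constraints have linearly independent control gradients and the set of minimizers is compact in $C^1$, quadratic growth forces the minimizers to form finitely many continuous families. Under positive linear independence this conclusion fails. For each $d$ we construct one problem in which, after a translation of the endpoint constraint, any prescribed continuum in $[0,1]^d$ is a connected component of the set of minimizers, up to a bi-Lipschitz map. All other components are points, and quadratic growth holds. In an example with 22 state variables, quadratic growth holds and the minimizers form a bi-Lipschitz copy of the middle-thirds Cantor set.

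**Keywords:** Optimal Control, Non-Isolated Minimizers, Quadratic Growth, Mixed Constraints.

## 1 Introduction

A minimizer that is a limit of other minimizers cannot pass a test that certifies local uniqueness. Gavriel and Vinter [7] overcome this difficulty for problems with endpoint equality constraints. They suppose that the extremal belongs to a continuous family of extremals of equal cost, whose endpoints are differentiable at the base point, and they examine the second variation only across the family. The outcome is a Riccati test along a single trajectory. They contrast it with the theory of Bonnans, Ioffe and Shapiro [2], [3], which allows convex constraints and an arbitrary closed set of minimizers. That theory yields quadratic growth, but its conditions are hard to verify in infinite dimensions.

One might hope to extend the approach of [7] to inequality constraints, in such a way that it certifies every minimizer with quadratic growth. For this, non-isolated minimizers with quadratic growth would have to lie in continuous families. Finite dimensional results suggest that they do. Rebjock and Boumal [12] prove that quadratic growth of a $C^2$ function forces its minimizers to form a $C^1$ manifold. The minimizers of a polynomial program form a semi-algebraic set, which has finitely many components, each path connected.

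*We show that such families need not exist in optimal control, even for linear quadratic problems with regular mixed constraints.* Indeed, any continuum in a Euclidean cube can be a component of the set of minimizers, with quadratic growth in force. The examples satisfy positive linear independence of the control gradients, a standard hypothesis of first order theory [5]. We also show that linear independence, a standard hypothesis of second order theory (cf. [11]), excludes them. The theorems of [7] are unaffected, since they do not concern inequality constraints.

If nonsmooth costs are allowed, any closed set is the set of minimizers of its own squared distance function (see [6]). In our examples, by contrast, the data are finitely many matrices, with only affine dependence on time. The closest earlier phenomenon known to us is the chaotic synthesis of Zelikin, Lokutsievskiy and Hildebrand [15]. Their linear quadratic problem has no control cost and has a unique minimizer for each initial state; its Cantor set is a non-wandering set of the synthesis.

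Our proof reproduces an infinite horizon, discrete time problem exactly on $[0,1]$. Several of its devices are borrowed. Describing the convex hull of repeated reflections by few inequalities is due to Ben-Tal and Nemirovski [1] and Kaibel and Pashkovich [8], and computing a square by repeated folding appears in Yarotsky [14]. Alternating two registers under a clock follows Branicky [4]. Storing instructions in a real number follows Siegelmann and Sontag [13]. Löfberg [9] uses convex quadratic programs to execute piecewise affine maps in receding horizon control.

*Notation.* $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. $\mathbf 1$ is a vector of ones, and vector inequalities are componentwise. The $|\cdot|_1$ distance to a polyhedral convex cone $\mathcal G$ is written $d_{\mathcal G}$; it is a maximum of finitely many linear forms. A quadratic form and its symmetric bilinear form share a symbol. A continuum is a non-empty compact connected metric space.

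## 2 Problem Formulation and Preliminary Concepts

Let $I=[0,1]^d$ and $D(t)=D_0+tD_1$. Consider

$$(P)\begin{cases}\text{Minimize } J(x):=\int_0^1|u(t)|^2\,dt+g(a)\\ \text{over } x\in W^{1,2}([0,1];\mathbb R^n) \text{ and } a\in I, \text{ subject to}\\ \dot x(t)=u(t),\quad Cx(t)+D(t)u(t)\ge\mathbf 1\quad\text{a.e.},\\ x(1)=Ea+b.\end{cases}$$

Here $g$ is a polynomial of degree at most two. The matrix $E$ is injective, so $x$ determines $a$. We assume throughout:

**(H)** There is a vector $u^*$ with $D_0u^*=\mathbf 1$, $D_1u^*=0$ and $Cu^*=0$.

Thus the rows of $D(t)$ are positively linearly independent. For every $a$, the trajectory $Ea+b+\mu(t-1)u^*$ satisfies the mixed constraints strictly when $\mu$ is large. The dynamics are controllable and the strengthened Legendre condition holds.

For fixed $a$, the integral has a unique minimizer $x^a$. Denote its minimum value by $V(a)$ and set $K:=\arg\min_I(V+g)$. The set of minimizers of $(P)$ is $\mathcal A=\{x^a: a\in K\}$. We use the norm $\|x\|^2=|x(1)|^2+\|\dot x\|_{L^2}^2$. Problem $(P)$ has *quadratic growth* if, for some $\gamma>0$,

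$$J(x)\ge\min J+\gamma\operatorname{dist}(x,\mathcal A)^2\quad\text{for all admissible }x.$$

**Lemma 2.1.** *Suppose that $K$ is non-empty and compact and that, for some $\gamma'>0$,*

$$V(a)+g(a)\ge\min J+\gamma'\operatorname{dist}(a,K)^2\quad\text{for all }a\in I.\tag{1}$$

*Then $(P)$ has quadratic growth, and $a\mapsto x^a$ is bi-Lipschitz from $K$ onto $\mathcal A$.*

*Proof.* Take $k\in K$ and an admissible $x$ with parameter $a$. The admissible set is convex, so $J'(x^k)(x-x^k)\ge0$. Hence, for a constant $\kappa$ depending only on $g$,

$$J(x)-\min J\ge\|\dot x-\dot x^k\|_{L^2}^2-\kappa|a-k|^2 .$$

Choosing $k$ nearest to $a$ and using (1) gives quadratic growth. Choosing $x\in\mathcal A$ gives the Lipschitz bound. The inverse bound follows from the injectivity of $E$. $\square$

## 3 Linearly Independent Constraints

For comparison, we first give conditions under which continuous families do exist.

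**Proposition 3.1.** *Assume that $(P)$ has quadratic growth and that $\mathcal A$ is a compact subset of $C^1$. Assume also that, for every $x\in\mathcal A$ and $t\in[0,1]$, the rows of $D(t)$ belonging to active constraints are linearly independent. Then $\mathcal A$ has finitely many components, each a continuous image of $[0,1]$.*

*Proof.* By compactness, the $C^1$ and $W^{1,2}$ topologies agree on $\mathcal A$. Fix $\bar x\in\mathcal A$ and write $h(x)=Cx+D\dot x-\mathbf 1$. For some $\theta>0$, the rows $D_i(t)$ with $h_i(\bar x)(t)\le\theta$ are linearly independent, uniformly in $t$. Complete them to a bounded measurable matrix $G(t)$ with bounded inverse. Let $w(t)$ be $G(t)\dot x(t)$ with the entries for these rows replaced by $h_i(x)(t)$.

Solving a linear differential equation backwards from $x(1)=Ea+b$ shows that $z=(a,w)\in\mathbb R^d\times L^2$ are affine coordinates, with an equivalent distance. Bounded increments of $w$ produce bounded increments of $\dot x$. The quadratic part $q$ of $J$ is $\int|G^{-1}w|^2$ plus a compact form.

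We claim that $\mathcal A$ meets every small closed ball about $\bar z$ in a connected set. Otherwise, split these intersections, for a sequence of shrinking balls, into two disjoint non-empty compact parts. Let $z_k$ be a point nearest to $\bar z$ in the part not containing $\bar z$. Then $z_k\to\bar z$, and $z_k$ locally minimizes $\|z-\bar z\|$ on $\mathcal A$. Put $d_k=(z_k-\bar z)/\|z_k-\bar z\|$. The admissible segment from $\bar z$ to $z_k$ joins two minimizers, so $q(d_k)\le0$.

By uniform convergence, the set of times at which $h_i(z_k)=0<h_i(\bar z)$ for some $i$ has measure tending to zero. We can therefore choose $\theta_k>0$ so that the same is true of

$$T_k=\{t:\ h_i(z_k)(t)\le\theta_k\text{ and }h_i(z_k)(t)\ne h_i(\bar z)(t)\text{ for some }i\}.$$

Let $e_k$ have $a$-component zero, and $w$-component equal to that of $d_k$ on $T_k$ and zero elsewhere. For large $k$ and small $s>0$, both $\bar z+se_k$ and $z_k-se_k$ are admissible. The two first order conditions give $q(d_k,e_k)\le0$. Since $e_k\to0$ weakly, the compact part of this expression tends to zero. Hence $\|e_k\|\to0$.

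For large $k$, every bound on $a$ that is active at $z_k$ is active at $\bar z$. By the choice of $T_k$, the point $z_k+s(d_k-e_k)$ is then admissible for small $s$ of either sign. Its cost is therefore $\min J+s^2q(d_k-e_k)$, and $q(d_k-e_k)\le o(1)$. By quadratic growth, $z_k-sd_k$ lies within $s/2$ of $\mathcal A$ for large $k$ and small $s>0$. So $\mathcal A$ has points arbitrarily near $z_k$ that are strictly closer to $\bar z$. This contradiction proves the claim.

Thus $\mathcal A$ is compact and locally connected. It has finitely many components, each a locally connected continuum. By the Hahn–Mazurkiewicz theorem [10], every such continuum is a continuous image of $[0,1]$. $\square$

## 4 Prescribed Sets of Minimizers

Our main result shows what can happen when (H) is the only independence hypothesis.

**Theorem 4.1.** *For every $d\ge1$ there exist $n$, matrices $C,D_0,D_1$ satisfying (H), an injective $E$ and a quadratic polynomial $g$ with the following property. For every compact set $X\subset I$, possibly empty, $b$ can be chosen so that:*

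*(i) $(P)$ has quadratic growth.*

*(ii) The map $a\mapsto x^a$ is bi-Lipschitz from $K$ onto $\mathcal A$. The optimal controls are uniformly bounded and uniformly Lipschitz in $t$, and $\mathcal A$ is compact in $C^1$.*

*(iii) $K$ contains $X$ and has no isolated points. Its connected components are the components of $X$ and the individual points of $K\setminus X$.*

The extra points in (iii) can be removed if quadratic growth is given up, but in general not otherwise.

**Theorem 4.2.** *(a) For every $d\ge1$ there are data $C,D_0,D_1,E,g$ satisfying (H) such that every non-empty compact $X\subset I$ equals $K$ for some $b$.*

*(b) Consider all problems $(P)$, of all sizes, that satisfy (H) and have quadratic growth. Their sets $K$ form a meager subset of the space of non-empty compact subsets of $I$, with the Hausdorff metric.*

**Comments.**

(i) Take $X=\emptyset$ in Thm. 4.1. Then $\mathcal A$ is a Cantor set. No minimizer is locally unique. Yet every continuous family of admissible processes of equal cost, parameterized by a ball and containing a minimizer, is constant. So a sufficient condition that either implies local uniqueness or presupposes a non-constant family fails at every minimizer, although quadratic growth holds.

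(ii) Connectedness does not restore the hypotheses of [7]. If $X$ is a continuum that contains no arc, such as a pseudo-arc, all these families are again constant. If $X$ is an arc without tangents, such as the von Koch curve, non-constant families exist. But their endpoint derivative $\Gamma$ vanishes whenever it exists, contrary to the rank conditions (F4) and (AH4)(a) of [7].

(iii) The set $X$ is encoded in the real vector $b$, and we have not tried to minimize $n$. The example of Section 7 needs no encoding. Whether these phenomena occur with $D_1=0$ is not settled here.

The proofs follow the abstract results of the next section. Thm. 4.2(b) is proved in the Appendix.

## 5 An Abstract Framework

Let $Q$ be a positive definite quadratic form on $\mathbb R^N$ and let $\mathcal G_j\subset\mathbb R^{2N}$ be polyhedral convex cones. For given $w_0$, consider

$$(D)\qquad\text{Minimize }\sum_{j\ge0}Q(w_j)\quad\text{subject to }(w_{j-1},w_j)\in\mathcal G_j\text{ for all }j\ge1.$$

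Write $U(w_0)$ for its value. We call $(D)$ *stationary* if $\mathcal G_j=\mathcal G$ for all $j$.

**Definition 5.1.** Let $0<\rho<1$. Problem $(D)$ is *$(\rho,M)$-regular at $w_0$* if it has a feasible sequence $\bar w$ such that $|\bar w_j|\le M\rho^j$ and

$$2\sum_{j\ge1} Q(\bar w_j,w_j-\bar w_j)+M\sum_{j\ge1}\rho^jd_{\mathcal G_j}(w_{j-1},w_j)\ge0\tag{2}$$

for every square summable sequence $w$ starting at $w_0$. Such a $\bar w$ is the minimizer.

**Theorem 5.2.** *Let $(D)$ be stationary and $(\rho,M)$-regular at every point of a set $\Omega$, and put $n=6N+4$. There exist $C,D_0,D_1$ satisfying (H), an injective affine map $\Lambda:\mathbb R^N\to\mathbb R^n$, and constants $\kappa_0>0,\kappa_1,\kappa_2,\kappa_3$ such that, for all $w_0\in\Omega$,*

$$\begin{aligned}&\min\Big\{\int_0^1|\dot x|^2dt:\ Cx+D(t)\dot x\ge\mathbf 1,\ x(1)=\Lambda(w_0)\Big\}\\ &\qquad=\kappa_0U(w_0)+\kappa_1Q(w_0)+\kappa_2|w_0|^2+\kappa_3 .\end{aligned}\tag{3}$$

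*The minimizing controls are bounded and Lipschitz in $t$, uniformly over $\Omega$.*

*Proof.* All estimates below are uniform over $\Omega$.

**Step 1. A pulse.** Put $\ell=\frac16\log(1/\rho)$, $\omega=\pi/\ell$, $\lambda=e^{-\ell}$ and

$$Ly=y''+2y'+(1+\omega^2)y .$$

Call $W_i=[i\ell,(i+1)\ell]$ a *window*. If $Ly=0$ on a window, then $(y,y')$ is multiplied by $-\lambda$ across it. The solution with $(y,y')(0)=(1,0)$ has $y'=-(\omega+\omega^{-1})e^{-s}\sin\omega s\le0$ on $W_0$.

The function $\vartheta(s)=e^s\sin\omega s$ solves the adjoint equation and vanishes at both ends of $W_0$. Hence

$$\int_0^\ell\vartheta\,Ly\,ds=\omega\big(y(0)+e^\ell y(\ell)\big).\tag{4}$$

By variation of constants, the input $Ly=\vartheta$ steers $(0,0)$ to

$$y(\ell)=\frac\lambda\omega\int_0^\ell\vartheta^2>0,\qquad y'(\ell)=-\frac\lambda\omega\int_0^\ell\vartheta\vartheta'=0 .$$

Consequently there is a function $\phi$, supported in $[-3\ell,4\ell]$, with $\phi(0)=1$, $\phi'(0)=0$ and $L\phi=0$ on $[-2\ell,3\ell]$, such that $L\phi$ is a multiple of a translate of $\vartheta$ on each of $W_{-3}$ and $W_3$. In particular, $L\phi$ is Lipschitz on $\mathbb R$.

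**Step 2. Two registers.** Consider $\mathbb R^N$-valued solutions of $Ly_0=f_0$, $Ly_1=f_1$ on $[0,\infty)$, with $(y_0,y_0',y_1,y_1')(0)=(w_0,0,0,0)$. For each $j\ge0$, write $y=y_{j\bmod2}$ and $\tilde y=y_{(j+1)\bmod 2}$, and consider the following requirements.

| Window | Requirements |
|---|---|
| $W_{4j}$ | $Ly=0$ and $\tilde y=\tilde y'=0$ |
| $W_{4j+1}$ | $Ly=0$ |
| $W_{4j+2}$ | $Ly=L\tilde y=0$ and $-(\lambda^{-2}y',\lambda^2\tilde y')\in\mathcal G$ |
| $W_{4j+3}$ | $L\tilde y=0$ |

The requirements for $W_i$ define a polyhedral cone in the variables $(y_0,y_0',y_1,y_1',f_0,f_1)$, depending only on $i\bmod 8$. Let $\psi_i$ be the $|\cdot|_1$ distance to this cone.

By Step 1, the functions

$$\bar y_p(s)=\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\bar w_j\,\phi(s-4j\ell),\qquad p=0,1,$$

meet all the requirements. Since $\rho^j=e^{-6j\ell}$,

$$|\bar y_p|+|\bar y_p'|+|\bar f_p|+|\bar f_p'|=O(e^{-3s/2}).\tag{5}$$

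Put $R(f)=Q(f_0)+Q(f_1)$ and $\kappa_0=\int_{\mathbb R}(L\phi)^2$. The pulses in each register have disjoint supports, and only the pulse for $j=0$ is truncated. So, for a constant $\kappa_1$,

$$\int_0^\infty R(\bar f)\,ds=\kappa_0U(w_0)+\kappa_1Q(w_0).\tag{6}$$

We claim that, for some $M_1$ and every $f\in L^2$,

$$2\int_0^\infty R(\bar f,f-\bar f)\,ds+M_1\mathcal V(f)\ge0,\qquad \mathcal V(f):=\sum_{i\ge0}\int_{W_i}e^{-3s/2}\psi_i\,ds.\tag{7}$$

Define $w_j=y_{j\bmod 2}(4j\ell)$. This sequence is square summable because $L$ is stable. Let $\varepsilon_j$ be the sum of $\int_{W_i}\psi_i$ over $i\ge0$ with $|i-4j|\le4$. For $j\ge1$ and $y=y_{j\bmod2}$,

$$y((4j+i)\ell)=\phi(i\ell)\,w_j+O(\varepsilon_j),\qquad i=-3,-2,3,4.$$

For $i=-3,4$ this follows from the requirements on $W_{4j-4}$ and $W_{4j+4}$. For $i=-2,3$ it follows from the requirement $Ly=0$ on $W_{4j-2},\dots,W_{4j+2}$. Note that the velocities do not enter, because the transition matrix across a window is scalar.

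By (4), the integral $\int L\phi(s-4j\ell)\,Ly\,ds$ is a fixed linear combination of these four values. It therefore equals $\kappa_0w_j+O(\varepsilon_j)$. For $j=0$ only $i=3,4$ occur, and $w_0=\bar w_0$. Summing over $j$ gives

$$\int_0^\infty R(\bar f,f-\bar f)\,ds=\kappa_0\sum_{j\ge1}Q(\bar w_j,w_j-\bar w_j)+O(\mathcal V(f)).$$

In the same way,

$$-\int_{W_{4j+2}}(\lambda^{-2}y',\lambda^2\tilde y')\,ds=(1+\lambda)(w_j,w_{j+1})+O(\varepsilon_j).$$

Since $d_{\mathcal G}$ is sublinear, $d_{\mathcal G}(w_j,w_{j+1})=O(\varepsilon_j)$. Now (7) follows from (2).

**Step 3. A clock.** Append the three uncontrolled state variables

$$e^{-3s/2}\big(1,\ \cos(\omega s/4),\ \sin(\omega s/4)\big).$$

The full state $\xi\in\mathbb R^{4N+3}$ satisfies $\xi'=A\xi+Bf$ with $A$ stable. For $i=0,\dots,7$, the function

$$G_i=N_1e^{-3s/2}\Big[\cos\frac\pi8-\cos\Big(\frac{\omega s}4-\frac{(2i+1)\pi}8\Big)\Big]$$

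is a linear form in $\xi$. It is non-positive on the windows whose index is congruent to $i$ modulo 8. Elsewhere it is at least a positive constant times $N_1e^{-3s/2}\delta_i(s)$, where $\delta_i$ is the distance to these windows, negative indices included.

The function $\psi_i(\bar\xi,\bar f)$ vanishes on these windows. For $W_{-1}$ this concerns only $s=0$, where $\bar f=0$. By (5), it is therefore $O(e^{-3s/2}\delta_i(s))$. Fix $N_1$ so large that $\psi_i(\bar\xi,\bar f)\le\max\{G_i,0\}$ everywhere, and put

$$\Psi(\xi,f)=M_1\sum_{i=0}^7\max\{\psi_i(\xi,f),G_i(\xi)\}.$$

This is a non-negative maximum of finitely many linear forms. The function $\Psi(\bar\xi,\bar f)=M_1\sum_i\max\{G_i,0\}$ does not depend on $w_0$. Every solution with the same initial state satisfies

$$\Psi(\xi,f)-\Psi(\bar\xi,\bar f)\ge M_1\psi_i(\xi,f)\quad\text{on }W_i .\tag{8}$$

**Step 4. Compression of time.** Let $P$ solve $A^TP+PA=-\delta\,\mathrm{Id}$. For small $\delta>0$, the form

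$$\tilde R(\xi,f)=R(f)-2\langle P\xi,A\xi+Bf\rangle=R(f)+\delta|\xi|^2-2\langle P\xi,Bf\rangle$$

is positive definite, because $P=O(\delta)$. Consider the problem, with state $z$ and controls $v,p,\sigma$,

$$(P')\begin{cases}\text{Minimize }\int_0^1\tilde R(v,p)+(1+\sigma)^2\,dt\\ \text{subject to } \dot z=\tfrac12v-Av-Bp,\quad z(1)=\bar\xi(0),\\ \sigma\ge\Psi(z,tp)+M_2|z-tv|_1 .\end{cases}$$

Substitute $t=e^{-s}$, $\xi=t^{-1/2}z$, $\zeta=t^{1/2}v$ and $f=t^{1/2}p$. The first part of the cost becomes $\int_0^\infty\tilde R(\zeta,f)\,ds$, and the constraints become

$$\xi'=A\xi+Bf+(A-\tfrac12\mathrm{Id})(\zeta-\xi),\qquad\sigma\ge t^{1/2}\big(\Psi(\xi,f)+M_2|\zeta-\xi|_1\big).$$

We show that $\zeta=\xi=\bar\xi$, $f=\bar f$, $\bar\sigma=t^{1/2}\Psi(\bar\xi,\bar f)$ is optimal when $M_2$ is large.

Take any admissible process of finite cost. Let $\hat\xi$ solve $\hat\xi'=A\hat\xi+Bf$ with $\hat\xi(0)=\bar\xi(0)$, and put $\varepsilon=\int_0^\infty e^{-3s/2}|\zeta-\xi|_1ds<\infty$. Stability of $A$ gives

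$$\int_0^\infty e^{-3s/2}\big(|\xi-\hat\xi|+|\zeta-\hat\xi|\big)\,ds=O(\varepsilon).$$

Along two solutions of the linear system, the bilinear forms $\tilde R$ and $R$ differ by the derivative of $\langle P\xi_1,\xi_2\rangle$. For $\xi_1=\bar\xi$ and $\xi_2=\hat\xi-\bar\xi$, the boundary terms vanish. Convexity and (5) therefore give

$$\int_0^\infty\tilde R(\zeta,f)-\tilde R(\bar\xi,\bar f)\,ds\ge2\int_0^\infty R(\bar f,f-\bar f)\,ds-O(\varepsilon).$$

Next, $(1+\sigma)^2-(1+\bar\sigma)^2\ge2(1+\bar\sigma)(\sigma-\bar\sigma)$, and $\bar\sigma$ is non-negative and bounded. Apply (8) to $\hat\xi$ and use the Lipschitz continuity of $\Psi$. This yields

$$\int_0^1(1+\sigma)^2-(1+\bar\sigma)^2\,dt\ge M_1\mathcal V(f)+M_2\varepsilon-O(\varepsilon).$$

The implied constants do not depend on $M_2$. Adding the two inequalities and using (7) proves optimality for large $M_2$.

The optimal value is (6), plus $\langle P\bar\xi(0),\bar\xi(0)\rangle$, plus a constant. The matrix $P$ is block diagonal, with the same block for each scalar oscillator. So this value has the form (3). By (5), the optimal controls are uniformly bounded and Lipschitz in $t$.

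Finally, change variables linearly from $(v,p,1+\sigma)$ to $u\in\mathbb R^{6N+4}$, so that the integrand is $|u|^2$. Then $\dot z=B_1u$, and $B_1$ is surjective because $\frac12\mathrm{Id}-A$ is invertible. Choose a right inverse $B_1^\dagger$ and let $\dot x=u$, $x(1)=\Lambda(w_0):=B_1^\dagger\bar\xi(0)$. Then $z=B_1x$. The inequality in $(P')$ is a finite system

$$(1+\sigma)-(\text{a linear form in }z,\ tv,\ tp)\ge1 .$$

This has the required form, and (H) holds with $u^*$ the direction of the variable $1+\sigma$. $\square$

We next give a supply of regular problems. An *instruction* is a map $F:\mathbb R^N\to\mathbb R^N$ together with a set of *relaxed* coordinates. Each relaxed component of $F$ is a maximum of finitely many linear forms, and the other components are linear. Its cone consists of the pairs $(w,w')$ with $w_i'\ge F_i(w)$ for relaxed $i$ and $w'_i=F_i(w)$ otherwise. A *program* is a sequence of instructions, the one at time $j$ defining $\mathcal G_j$.

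**Lemma 5.3.** *Fix $Q$, a bounded set $\Omega$, and a finite set $\mathcal I$ of instructions that are strict contractions for a common norm. There exist $\rho_0<1$ and $M$ such that, for every program, $(D)$ is $(\rho_0,M)$-regular at every point of $\Omega$.*

*Proof.* Taking equality in every constraint gives a geometrically decaying feasible sequence. So a minimizer $\bar w$ exists. The same comparison, started at time $j$, shows that $t_j=\sum_{i\ge j}Q(\bar w_i)$ is at most a constant times $Q(\bar w_j)=t_j-t_{j+1}$. Hence $|\bar w_j|=O(\rho_0^j)$ for some $\rho_0<1$, uniformly.

Take a square summable $w$ starting at $w_0$. Let $F^j$ be the instruction at time $j$ and $d_j=d_{\mathcal G_j}(w_{j-1},w_j)$. There is a vector $p_j\ge0$, supported on the relaxed coordinates, with $w_j-F^j(w_{j-1})-p_j=O(d_j)$. The sequence

$$\hat w_0=w_0,\qquad \hat w_j=F^j(\hat w_{j-1})+p_j$$

is feasible. By contraction it is square summable, and $\sum\rho_0^j|w_j-\hat w_j|=O(\sum\rho_0^jd_j)$. Optimality gives $\sum Q(\bar w_j,\hat w_j-\bar w_j)\ge0$, and (2) follows. $\square$

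The next lemma stores a program in the initial state of a stationary problem.

**Lemma 5.4.** *In the setting of Lemma 5.3, call one instruction idle. There exist an integer $k$, a constant $\tilde M$ and a stationary problem, with form $\tilde Q$ and value $\tilde U$, having the following property. For every program that is idle at all times not divisible by $k$, there is $\nu\in[0,1]^{\mathcal I}$ such that the stationary problem is $(1/12,\tilde M)$-regular at*

$$\tilde w_0=((0,\dots,0,w_0),\nu,1)\in\mathbb R^{kN}\times\mathbb R^{\mathcal I}\times\mathbb R$$

*for all $w_0\in\Omega$. The differences $\tilde U(\tilde w_0)-U(w_0)$ and $\tilde Q(\tilde w_0)-Q(w_0)$ do not depend on $w_0$.*

*Proof.* Put $\rho=1/12$ and choose $k$ with $\rho_0^k\le\rho$. Group the variables as

$$\mathbf w_0=(0,\dots,0,w_0),\qquad\mathbf w_j=(w_{k(j-1)+1},\dots,w_{kj}).$$

Let $\mathcal H_\iota$ be the cone expressing $k-1$ idle steps followed by instruction $\iota$. By Lemma 5.3, the grouped problem is $(\rho,M')$-regular, with $M'$ independent of the program.

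Add variables $m\in\mathbb R^{\mathcal I}$ and $e\in\mathbb R$, and add $e^2+\sum_\iota(m_\iota+N_3e)^2$ to the grouped cost. With primes denoting the next term, impose $e'=\rho e$ and, for every $\iota\in\mathcal I$,

$$m'_\iota\ge\rho|2e-3m_\iota|,\qquad d_{\mathcal H_\iota}(\mathbf w,\mathbf w')\le N_2\big(m'_\iota-\rho(2e-3m_\iota)\big).\tag{9}$$

These constraints define a fixed polyhedral cone.

The map $s\mapsto|2-3s|$ sends each of $[\frac13,\frac59]$ and $[\frac79,1]$ onto $[\frac13,1]$. So for each $\iota$ there is an orbit $(\nu_{j,\iota})_{j\ge0}$ with $\nu_{j-1,\iota}$ in the first interval if $\iota$ is used at time $kj$, and in the second otherwise. Set $\nu=\nu_0$, $\bar e_j=\rho^j$ and $\bar m_j=\rho^j\nu_j$. At step $j$, the last bracket in (9) is zero for the instruction in use and at least $\frac23\rho^j$ for the others. Hence $(\bar{\mathbf w},\bar m,\bar e)$ is feasible for large $N_2$.

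To verify (2), take any square summable sequence with the same initial value. Let $v$ be its weighted sum of distances to the stationary cone. Write $\Delta=m-\bar m$ and $\|\Delta\|_\rho=\sum\rho^j|\Delta_j|_1$. We have $\|e-\bar e\|_\rho=O(v)$. By the first inequality in (9), the negative part of $\Delta$ has norm at most $\frac14\|\Delta\|_\rho+O(v)$. Thus

$$\sum_{j,\iota}\rho^j\Delta_{j,\iota}\ge\tfrac12\|\Delta\|_\rho-O(v).$$

The linearization of the added cost is therefore at least $(N_3-2)\|\Delta\|_\rho-O(v)$.

By the second inequality in (9), the weighted violation of the grouped program is at most $2N_2\|\Delta\|_\rho+O(v)$. So the linearization of the grouped cost is at least $-2M'N_2\|\Delta\|_\rho-O(v)$. Taking $N_3=2+2M'N_2$ proves (2). The last assertion holds because $(\bar m,\bar e)$ does not depend on $w_0$. $\square$

## 6 Proof of Theorems 4.1 and 4.2(a)

Quadratic growth will come from the following inequality. Given numbers $\eta_j$, define

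$$h_0=1,\qquad h_{j+1}=\tfrac12(h_j-\eta_j),\qquad c_j=\tfrac12(h_j+\eta_j),\tag{10}$$

$$S(\eta)=\Big\{\sum_{j\ge0}\epsilon_jc_j:\ \epsilon_0=1,\ \epsilon_j=\pm1\Big\}.$$

**Lemma 6.1.** *Assume $0\le\eta_j<h_j$ for all $j$.*

*(a) If $r_0\in S(\eta)$ and $r_j=|r_{j-1}-c_{j-1}|$ for $j\ge1$, then $r_j\ge\eta_j$ for all $j$ and $\sum_jc_j(2r_j-c_j)=r_0^2$.*

*(b) If $\eta_0\le r_0\le1$ and $r_j\ge\max\{|r_{j-1}-c_{j-1}|,\eta_j\}$ for $j\ge1$, then*

$$\sum_jc_j(2r_j-c_j)\ge r_0^2+\operatorname{dist}(r_0,S(\eta))^2 .$$

*Proof.* Since $c_j=h_j-h_{j+1}$, we have $\sum_{i\ge j}c_i=h_j$. For signs $s_j$, put

$$R_j=c_j+s_jc_{j+1}+s_js_{j+1}c_{j+2}+\cdots .$$

Then $R_j=c_j+s_jR_{j+1}\in[\eta_j,h_j]$, and $R_0$ ranges over $S(\eta)$. Also $R_{j+1}=|R_j-c_j|$, so that $R_j^2-R_{j+1}^2=c_j(2R_j-c_j)$. Summing proves (a).

In (b), replacing $r_j$ by $\min\{r_j,h_j\}$ preserves the hypotheses and does not increase the sum. So assume $r_j\le h_j$. Choose independent random signs with $r_j=c_j+(\mathbb Es_j)r_{j+1}$. Then $|\mathbb ER_j-r_j|\le|\mathbb ER_{j+1}-r_{j+1}|$, and these quantities tend to zero. Hence $\mathbb ER_j=r_j$. By (a), the sum equals $\mathbb ER_0^2=r_0^2+\mathbb E(R_0-r_0)^2$, which proves (b). $\square$

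**Step 1. The instructions.** Put $\tau=3/4$. The vector $w$ has five blocks,

$$m\in\mathbb R^{d+3},\qquad(\alpha,\beta),\qquad(\eta^-,\eta^+),\qquad(h^-,h^+),\qquad r^-\in\mathbb R^d .$$

The first block does arithmetic with $a$, and the second delays the result. The other three carry out the recursions of Lemma 6.1, at the scales $\tau^j$ and $\tau^{-j}$. Write $c^\pm=\frac12(h^\pm+\eta^\pm)$. The initial value $w_0(a)$ has $m=(a,1,0,0)$, $h^\pm=1$, $r^-=a$, and all other entries zero. The idle instruction is

$$m'=\frac m8,\qquad\alpha'=\frac{\tau^2\alpha}{100},\qquad\beta'=\frac{\tau^{-2}\beta}{100},\qquad(\eta^\pm)'=0,$$

$$(h^\pm)'=\tfrac12\tau^{\mp1}(h^\pm-\eta^\pm),\qquad(r_i^-)'\ge\max\{\tau|r_i^--c^-|,\ (\eta^-)'\}.$$

Each of the other instructions differs from it in one of the following ways.

- *Arithmetic:* for one index $p$, either $m'_p=0$, or $m_p'=(m_p\pm m_q)/8$ with $q\ne p$.
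- *Modulus:* for one index $p$, $m'_p\ge|m_p|/8$.
- *Load:* $\alpha'=\beta'=m_{d+3}$.
- *Release:* $(\eta^-)'=\alpha'$ and $(\eta^+)'=\beta'$.

Let $F_\iota$ be the map of instruction $\iota$. Let $A_\iota$ be the linear map obtained by deleting the absolute value signs and the second entry of each maximum. In both maps, each block depends only on earlier blocks and on itself, with Lipschitz constant at most $3/4$ in itself. Weight the blocks by successive powers of a small number, giving $m$ weight one. This produces a Euclidean norm $\|\cdot\|_*$ for which all $F_\iota$ and $A_\iota$ have Lipschitz constant at most $4/5$.

Append a sixth block $o$, with $o_0=0$ and $o'=\Theta_\iota w$. Here $\Theta_\iota$ is a matrix with $|\Theta_\iota w|^2=\frac9{10}\|w\|_*^2-\|A_\iota w\|_*^2$. The system remains triangular, so Lemmas 5.3 and 5.4 apply to it. Define

$$Q(w,o)=\tfrac1{10}\|w\|_*^2+|o|^2+\delta H(w),\qquad H(w)=c^+\sum_{i=1}^d(2r_i^--c^-).$$

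This form is positive definite for small $\delta>0$. Any feasible square summable sequence, which we call a *run*, has cost

$$\|w_0\|_*^2+\mathcal E+\delta\Phi,\quad\text{where}\quad\mathcal E=\sum_{j\ge1}\big(\|w_j\|_*^2-\|A_{\iota_j}w_{j-1}\|_*^2\big),\quad\Phi=\sum_{j\ge0}H(w_j).\tag{11}$$

If $p\ge|q|$, then $p^2-q^2\ge(p-|q|)^2$. So each term of $\mathcal E$ is non-negative, and it bounds the square of the slack in any modulus instruction at that step. Moreover $\frac9{25}\sum\|w_j\|_*^2\le\|w_0\|_*^2+\mathcal E$, so $\Phi=O(1+\mathcal E)$, uniformly over programs and $a\in I$. Fix $\delta\le1$ so small that $Q$ is positive definite and

$$\mathcal E+\delta(\Phi-|a|^2)\ge\delta\quad\text{whenever }\mathcal E>\tfrac19 .\tag{12}$$

Now fix $k$ by Lemma 5.4. Everything so far depends only on $d$.

**Step 2. The program.** Consider all non-empty open balls

$$O=\Big\{a\in\mathbb R^d:\sum_{i=1}^d|qa_i-p_i|<p_0\Big\},\qquad q\in\mathbb N,\ q\ge1,\quad p_0,\dots,p_d\in\mathbb Z,$$

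that do not meet $X$. List them so that each occurs infinitely often, and treat them in turn as follows.

Use $m_{d+2}$ as working space and disregard the common factor $8^{-j}$. By repeated addition and the modulus instruction, form $\chi=p_0-\sum|qa_i-p_i|$ in $m_{d+3}$. Copy it to $m_{d+2}$, apply the modulus instruction there, and add the result to $m_{d+3}$. The outcome is non-negative in every run, and it equals $\chi+|\chi|$ if there is no slack. Then load at some time $l$, release at time $2l$, and proceed to the next ball.

All these instructions are placed at multiples of $k$ later than a time $j_0$ satisfying $4^{1-j_0}\sqrt{d+1}\le\frac12$. All other steps are idle.

For a run, put $\eta_{2l}=10^{-2l}m_{l-1,d+3}$ at each release time $2l$, and $\eta_j=0$ at all other times. The delay from $l$ to $2l$ gives exactly $\eta_j^\pm=\tau^{\mp j}\eta_j$. Hence $h_j^\pm=\tau^{\mp j}h_j$, with $h_j$ as in (10). The coordinates of $r_j=\tau^{-j}r_j^-$ satisfy the recursive inequalities of Lemma 6.1(b), and

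$$\Phi=\sum_{i=1}^d\sum_{j\ge0}c_j(2r_{j,i}-c_j).\tag{13}$$

Call the run without slack *exact*, and denote its values by $m_j(a)$ and $\eta_j(a)$. Each step in the block $m$ has Lipschitz constant at most $1/4$. By the choice of $j_0$,

$$0\le\eta_j(a)\le\tfrac12\,10^{-j},\qquad\|\eta(a)-\eta(a')\|_{\ell^1}\le\tfrac14|a-a'|_\infty .\tag{14}$$

In any run, $|m_j-m_j(a)|\le\frac43\sqrt{\mathcal E}$. So, if $\mathcal E\le\frac19$,

$$0\le\eta_j\le10^{-j},\qquad\|\eta-\eta(a)\|_{\ell^1}\le\sqrt{\mathcal E}.\tag{15}$$

For these sequences $\eta_0=0$, and

$$h_j=2^{-j}\Big(1-\sum_{i<j}2^i\eta_i\Big)\ge\tfrac34\,2^{-j}>\eta_j .$$

Thus Lemma 6.1 applies. The same formula shows that, for two such sequences,

$$\sum_j|c_j-c'_j|\le\|\eta-\eta'\|_{\ell^1}.\tag{16}$$

**Step 3. Quadratic growth.** For sign vectors $\epsilon_j\in\{\pm1\}^d$ with $\epsilon_0=\mathbf 1$, put $\pi_\epsilon(\eta)=\sum_jc_j\epsilon_j\in I$. By (14) and (16), the map $a\mapsto\pi_\epsilon(\eta(a))$ is a contraction of $I$ with constant $1/4$ in the maximum norm. Its fixed point $a_\epsilon$ satisfies

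$$|a-a_\epsilon|_\infty\le\tfrac43\,|a-\pi_\epsilon(\eta(a))|_\infty\quad\text{for all }a\in I.\tag{17}$$

It depends continuously on $\epsilon$ in the product topology. So the set $K_0$ of all the points $a_\epsilon$ is compact. Note that $a\in K_0$ exactly when every coordinate of $a$ lies in $S(\eta(a))$.

Take a run with $\mathcal E\le\frac19$. By (13) and Lemma 6.1(b), $\Phi-|a|^2\ge|a-\pi_\epsilon(\eta)|^2$ for some $\epsilon$. By (15)–(17),

$$|a-a_\epsilon|_\infty^2\le\tfrac{16}9\Big(\sqrt{\Phi-|a|^2}+\sqrt{\mathcal E}\Big)^2\le4\big(\Phi-|a|^2+\mathcal E\big).$$

Runs with $\mathcal E>\frac19$ are covered by (12). Hence (11) gives

$$U(w_0(a))-\|w_0(a)\|_*^2-\delta|a|^2\ge\frac\delta{4d}\operatorname{dist}(a,K_0)^2 .\tag{18}$$

If $a\in K_0$, Lemma 6.1(a) shows that the exact run has $\mathcal E=0$ and $\Phi=|a|^2$. So the left side of (18) vanishes on $K_0$.

Apply Thm. 5.2 to the stationary problem of Lemma 5.4, taking for $\Omega$ the set of all its initial values $\tilde w_0$, as $a$ and the program vary. Write $\Lambda(\tilde w_0)=Ea+b$. Then $E$ is injective, and only $b$ depends on $X$. By (3),

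$$V(a)=\kappa_0U(w_0(a))+\kappa_1Q(w_0(a))+\kappa_2|w_0(a)|^2+\text{const},$$

where we suppress the zero block $o_0$. Define

$$g(a)=-\kappa_0\big(\|w_0(a)\|_*^2+\delta|a|^2\big)-\kappa_1Q(w_0(a))-\kappa_2|w_0(a)|^2 .$$

This polynomial does not depend on $X$. By (18), $K=K_0$ and (1) holds. Assertions (i) and (ii) of Thm. 4.1 follow from Lemma 2.1, Thm. 5.2 and the Arzelà–Ascoli theorem.

**Step 4. The components.** If $a\in X$, then $\eta(a)=0$ and $S(0)=[0,1]$. So $X\subset K$.

Let $a=a_\epsilon$, and obtain $\epsilon'$ by changing one entry of $\epsilon_j$, where $j\ge1$. Then $|a-\pi_{\epsilon'}(\eta(a))|_\infty=2c_j>0$. By (17), $0<|a-a_{\epsilon'}|_\infty\le2^{2-j}$. So $K$ has no isolated points.

Suppose that a component of $K$ has more than one point and contains a point outside $X$. That point lies in a listed ball $O$. By the boundary bumping theorem [10], every neighborhood of a point of a non-degenerate continuum contains a non-degenerate subcontinuum. So there is a continuum $Y\subset K\cap O$ of diameter $\Delta>0$ in the maximum norm.

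Choose $a',a''\in Y$ and $i$ with $a''_i-a'_i=\Delta$. Choose $a^*=a_\epsilon\in Y$ with $a_i^*=\frac12(a_i'+a_i'')$. Let $j_1$ be a release time for $O$ with $2^{-j_1}<\Delta/4$, and define

$$p(a)=\sum_{j<j_1}\epsilon_{j,i}\,c_j(a),$$

where $c_j(a)$ is computed from $\eta(a)$. This function has Lipschitz constant at most $1/4$, and $|p(a^*)-a_i^*|\le2^{-j_1}$. So $a_i-p(a)$ is negative at $a'$ and positive at $a''$. It therefore vanishes at some $a\in Y$.

For this $a$, the recursion $r_0=a_i$, $r_j=|r_{j-1}-c_{j-1}(a)|$ gives

$$r_j=\epsilon_{j,i}\sum_{j\le l<j_1}\epsilon_{l,i}\,c_l(a)\qquad(j\le j_1).$$

In particular $r_{j_1}=0$. But $\eta_{j_1}(a)>0$, because $a\in O$. This contradicts Lemma 6.1(a). Hence every component of $K$ with more than one point lies in $X$. This proves (iii) and completes the proof of Thm. 4.1. $\square$

*Proof of Thm. 4.2(a).* Add $(\eta^+)^2$ to $Q$ before choosing $k$, and repeat the construction. The left side of (18) remains non-negative, and it vanishes on $X$. If it vanishes at $a$, the optimal run has $\mathcal E=0$ and $\eta=0$. Then $\eta(a)=0$, so $a$ lies in no listed ball, and $a\in X$. Thus $K=X$. $\square$

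## 7 Example

The middle-thirds Cantor set $\mathcal C$ can be obtained from a single instruction. Take $d=1$, $N=3$, $w=(r^-,c^-,c^+)$ and

$$(c^-)'=\tfrac16c^-,\qquad(c^+)'=\tfrac23c^+,\qquad(r^-)'\ge\max\big\{\tfrac12|r^--c^-|,\ \tfrac1{12}c^-\big\},$$

$$Q(w)=(r^-)^2-\tfrac14(r^--c^-)^2+2c^+r^-+(c^-)^2+4(c^+)^2 .$$

The form $Q$ is positive definite. The instruction is triangular and is a strict contraction in a weighted norm. Let $w_0=(r_0,\frac23,\frac23)$, where $r_0=(1+2a)/3$.

Take $\eta_j=3^{-j-1}$ in (10). Then $h_j=3^{-j}$, $c_j=2\cdot3^{-j-1}$ and $S(\eta)=\frac13+\frac23\mathcal C$. In every run $c_j^\pm=2^{\pm j}c_j$, and $r_j=2^jr_j^-$ satisfies the hypotheses of Lemma 6.1(b).

Summed over $j$, the first two terms of $Q$ give at least $r_0^2$, with equality when $r_j=|r_{j-1}-c_{j-1}|$ for all $j$. The third term gives $2\sum c_jr_j$, and the last two give a constant. By Lemma 6.1, there is a constant $\kappa$ such that

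$$U(w_0)\ge2r_0^2+\kappa+\tfrac49\operatorname{dist}(a,\mathcal C)^2,$$

with equality for $a\in\mathcal C$.

Apply Lemma 5.3 and Thm. 5.2, and choose $g$ to cancel the polynomial terms in $a$. This gives a problem $(P)$ with $n=22$ and $K=\mathcal C$. By Lemma 2.1 it has quadratic growth, and its minimizers form a bi-Lipschitz copy of $\mathcal C$. The bounds on $a$ are inactive at all but two of them. None is locally unique, and none belongs to a non-constant continuous family of minimizers.

## Appendix

*Proof of Thm. 4.2(b).* Quadratic growth implies (1), because $E$ is injective. Fix the sizes of the matrices and an integer $N$. Consider the data $\theta=(C,D_0,D_1,E,b,g,u^*)$ with entries bounded by $N$ that satisfy (H), and satisfy (1) with $\gamma'=1/N$. There are countably many such classes. It suffices to show that the sets $K_\theta$ of one class are nowhere dense.

The trajectories $x^a$ are bounded in norm uniformly over the class, by comparison with the strictly feasible trajectories of Section 2. Take $\theta,\tilde\theta$ in the class, and let $x=x^a$ for the data $\theta$. Put

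$$\tilde x(t)=x(t)+(\tilde E-E)a+\tilde b-b-\tilde u^*\int_t^1\mu(s)\,ds,\qquad\mu=M|\theta-\tilde\theta|\,(1+|\dot x|).$$

By (H), $\tilde x$ is admissible for $\tilde\theta$ when $M$ is a sufficiently large constant. Exchanging the roles of $\theta$ and $\tilde\theta$, we obtain $\sup_I|V_\theta-V_{\tilde\theta}|=O(|\theta-\tilde\theta|)$. By (1), the Hausdorff distance between $K_\theta$ and $K_{\tilde\theta}$ is then $O(|\theta-\tilde\theta|^{1/2})$. So any $\varepsilon$-separated subset of the closure of $\{K_\theta\}$ has at most polynomially many elements in $1/\varepsilon$.

On the other hand, every non-empty open family of compact sets contains a finite set. Choose a short segment in $I$ close to this set but disjoint from it, and adjoin arbitrary subsets of an $\varepsilon$-spaced grid on the segment. For small $\varepsilon$ this produces exponentially many, in $1/\varepsilon$, $\varepsilon$-separated members of the family. Hence the closure of $\{K_\theta\}$ has empty interior. $\square$

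## References

[1] Ben-Tal, A. and Nemirovski, A. "On polyhedral approximations of the second-order cone", *Math. Oper. Res.*, vol. 26, 2001, pp. 193–205.

[2] Bonnans, J. F. and Ioffe, A. D. "Second-order sufficiency and quadratic growth for nonisolated minima", *Math. Oper. Res.*, vol. 20, 1995, pp. 801–817.

[3] Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] Branicky, M. S. "Universal computation and other capabilities of hybrid and continuous dynamical systems", *Theoret. Comput. Sci.*, vol. 138, 1995, pp. 67–100.

[5] de Pinho, M. R. and Rosenblueth, J. F. "Necessary conditions for constrained problems under Mangasarian–Fromowitz conditions", *SIAM J. Control Optim.*, vol. 47, 2008, pp. 535–552.

[6] Garrigos, G. "Square distance functions are Polyak–Łojasiewicz and vice-versa", arXiv:2301.10332.

[7] Gavriel, C. and Vinter, R. B. "Second order sufficient conditions for optimal control problems with non-unique minimizers: an abstract framework", *Appl. Math. Optim.*, vol. 70, 2014, pp. 411–442.

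[8] Kaibel, V. and Pashkovich, K. "Constructing extended formulations from reflection relations", arXiv:1011.3597.

[9] Löfberg, J. "The global asymptotic stability problem for linear MPC is undecidable", arXiv:2609.09930.

[10] Nadler, S. B. *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.

[11] Osmolovskii, N. P. "Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints", *ESAIM Control Optim. Calc. Var.*, vol. 18, 2012, pp. 452–482.

[12] Rebjock, Q. and Boumal, N. "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions", arXiv:2303.00096.

[13] Siegelmann, H. T. and Sontag, E. D. "Analog computation via neural networks", *Theoret. Comput. Sci.*, vol. 131, 1994, pp. 331–360.

[14] Yarotsky, D. "Error bounds for approximations with deep ReLU networks", *Neural Networks*, vol. 94, 2017, pp. 103–114.

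[15] Zelikin, M. I., Lokutsievskiy, L. V. and Hildebrand, R. "Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side", arXiv:1506.02320.
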